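\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{endnotes}
\let\footnote=\endnote
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Gal}{\operatorname{Gal}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\begin{document}

\title{Traffic Light Queues and Constructible Polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal is alternately red and green for $\ell$ seconds, and each second a car
arrives with rational probability $0<p<1/2$. For $\ell\leq3$, the constant
governing the longest queue has a formula in nested square roots. We prove, for
every such $p$, that this constant is expressible by square roots, or by real
radicals of any order, if and only if the regular $\ell$-gon is constructible by
ruler and compass. The same holds for the stationary mean queue at the end of a
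green light.
\end{abstract}

Fix an integer $\ell\geq1$ and a probability $0<p<1/2$, and put $q=1-p$. Time is
divided into blocks of length $\ell$, alternately red and green, beginning with
red. Take independent increments $X_1,X_2,\ldots$ with
\[
\begin{array}{lll}
\mathbb{P}\{X_i=1\}=p, & \mathbb{P}\{X_i=0\}=q & \text{if $i$ is red};\\[2pt]
\mathbb{P}\{X_i=0\}=p, & \mathbb{P}\{X_i=-1\}=q & \text{if $i$ is green}.
\end{array}
\]
The queue is given by $S_0=0$, $S_j=\max\{S_{j-1}+X_j,0\}$, and its running
maximum is $M_n=\max_{j\leq n}S_j$. We abbreviate
\[
\delta=q-p,\qquad t=4pq=1-\delta^2,\qquad \rho=p^2/q^2 .
\]
Let $\pi$ be the stationary distribution of the subwalk $S_0,S_{2\ell},S_{4\ell},\ldots$.
Three constants describe the average queue, the tail and the worst case:
\[
\mu_\ell(p)=\sum_{j\geq0}j\pi_j,\qquad \pi_j\sim A_\ell(p)\rho^j\quad(j\to\infty),
\]
\begin{equation}\label{gumbel}
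\sup_{j\geq0}\left|\mathbb{P}\{M_n\leq j\}
-\exp\left[-\frac{\chi_\ell(p)}{2\ell}\,n\rho^j\right]\right|\to0\quad(n\to\infty).
\end{equation}

Finch and Louchard found $\chi_2$ and $\chi_3$ by computing them at rational $p$
and recognizing the decimals as nested square roots \cite{FL1}. They then derived
the same formulas from the Poisson clumping heuristic \cite{FL2}. A sequel with
Latouche and Meini \cite{FLLM} writes $A_\ell$ as a product over complex roots and
treats $\chi_\ell$ numerically for $\ell\geq4$. We ask for which $\ell$ and which
rational $p$ there is an expression in square roots to be recognized.

The case $\ell=2$ shows why the value of $p$ might matter. We have
\[
\chi_2(p)=\frac{\delta^2\left[1+\delta\sqrt{1+t}\,\right]^2}{8q^6},
\qquad\text{yet}\qquad \chi_2(2/5)=\frac{128}{729}.
\]
A radical that is needed for general $p$ can thus vanish at a particular $p$. To
exclude such accidents for larger $\ell$, we must solve Diophantine equations.

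Call a number \emph{expressible by real radicals} if it is obtained from the
rationals by arithmetic operations and real $m$th roots, and \emph{expressible by
square roots} if $m=2$ suffices. By the Gauss--Wantzel theorem, the regular
$\ell$-gon is constructible exactly when Euler's $\varphi(\ell)$ is a power of $2$,
that is, when $\ell$ is a power of $2$ times a product of distinct Fermat primes.
We count $\ell=1,2$ as constructible.

\medskip\noindent\textbf{Theorem.} \emph{Let $0<p<1/2$ be rational and $\ell\geq1$.
The numbers $\mu_\ell(p)$, $A_\ell(p)$ and $\chi_\ell(p)$ all generate the same
number field, of degree at most $2^{\ell-1}$. For each of them, the following are
equivalent:
\begin{enumerate}
\item[(i)] it is expressible by square roots;
\item[(ii)] it is expressible by real radicals;
\item[(iii)] the regular $\ell$-gon is constructible by ruler and compass.
\end{enumerate}
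They are irrational if $\ell\geq3$. Their degree is exactly $2^{\ell-1}$ if $\ell$
is an odd prime not dividing the numerator of $q-p$ in lowest terms.}
\medskip

Formulas of the kind in \cite{FL1,FL2} therefore exist for
$\ell=4,5,6,8,10,12,15,16,17,\ldots$. For $\ell=7,9,11,13,14,18,\ldots$ they do not
exist at even one rational $p$. For instance, $\chi_7(1/3)$ has degree $64$ but is
not expressible by real radicals.

Sections 1.1 and 1.2 use standard methods and are included for completeness. The
arithmetic begins in Section 1.3. The nearest Galois-theoretic work that we know is
by Bousquet-M\'elou \cite{BM}, who computes degrees of excursion generating functions
over function fields, rather than of their values. A non-Fermat odd prime factor of
$\ell$ will be excluded by a theorem of Darmon and Merel \cite{DM}. A repeated
Fermat prime factor $r$ is harder. It leads to the curve
$y^2=1+x+\cdots+x^{r-1}$, whose rational points Ivorra \cite{Iv} determined for
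$r=11,13,17$. The list of Fermat primes is unknown, however, so a uniform argument
is required. Section 5 supplies one, by exhibiting an elliptic curve of rank zero
over $\Q(\cos(2\pi/r))$ for every Fermat prime $r\geq5$.

\section{Traffic Light: Arbitrary $\ell$}

In this section $\omega$ ranges over the $\ell$th roots of unity. Define
\[
s_\omega=\sqrt{1-t\omega},\qquad \re s_\omega>0 .
\]
Then $s_1=\delta$. Since $(\re s_\omega)^2\geq\re(s_\omega^2)=1-t\re\omega$, we have
\begin{equation}\label{re}
\re s_\omega>\delta\qquad\text{for }\omega\neq1 .
\end{equation}

\subsection{Stationary Distribution}

The calculation here is classical \cite{Ne}; its splitting into quadratics appears
in \cite[Section 3]{FLLM}. Let $B_k$ and $B_k'$ count the arrivals in the $k$th red
and green blocks. The subwalk $W_k=S_{2\ell k}$ satisfies
\[
W_k=\max\{W_{k-1}+B_k+B_k'-\ell,\,0\}.
\]
Its step $\Delta=B+B'-\ell$ has mean $-\ell\delta<0$ and generating function
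\[
\psi(z)=z^{-\ell}(q+pz)^{2\ell}.
\]
Let $W$ have law $\pi$ and be independent of $B,B'$. Put $F(z)=\mathbb{E}(z^W)$ and
$I=\max\{-W-\Delta,0\}$, so that $0\leq I\leq\ell$. From
$z^x+1=z^{\max\{x,0\}}+z^{\min\{x,0\}}$ we obtain
\begin{equation}\label{kernel}
F(z)\left[1-\psi(z)\right]=1-\mathbb{E}(z^{-I}).
\end{equation}
The zeroes of $1-\psi$ solve $z=\omega(q+pz)^2$. They are
\[
Z_\omega=\frac qp\cdot\frac{1+s_\omega}{1-s_\omega}=\frac{(1+s_\omega)^2}{4p^2\omega}
\qquad\text{and}\qquad \frac1{\rho Z_\omega}.
\]
By (\ref{re}), $Z_1=1/\rho<|Z_\omega|$ for $\omega\neq1$. The $\ell$ distinct numbers
$1/(\rho Z_\omega)$ thus lie in the closed unit disk. They account for all zeroes of
the polynomial $z^\ell[1-\mathbb{E}(z^{-I})]$, hence
\[
F(z)=\prod_\omega\frac{Z_\omega-1}{Z_\omega-z}.
\]
For $\omega\neq1$, using $s_\omega^2-\delta^2=t(1-\omega)$,
\[
\frac1{Z_\omega-1}=-p+\frac{s_\omega-\delta}{2(1-\omega)},\qquad
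\frac{Z_\omega-1}{Z_\omega-Z_1}=\frac pq\cdot\frac{s_\omega+\delta}{s_\omega-\delta}.
\]
The derivative at $1$ and the dominant pole $Z_1$ now give
\begin{equation}\label{mu}
\mu_\ell=\frac{p^2}{\delta}-\frac{(\ell-1)(1+2p)}4
+\frac12\sum_{\omega\neq1}\frac{s_\omega}{1-\omega},
\end{equation}
\begin{equation}\label{A}
A_\ell=\frac{\delta}{q^2}\left(\frac pq\right)^{\ell-1}R,
\qquad\text{where}\qquad
R=\prod_{\omega\neq1}\frac{s_\omega+\delta}{s_\omega-\delta}>0 .
\end{equation}

\subsection{Clump Rate}

We use regeneration, as in Iglehart \cite{Ig}. The longest queue in the $k$th light
cycle is the peak $W_{k-1}+B_k$. Cut time into excursions at the returns of $W_k$
to $0$, and let $Y$ be the highest peak in one excursion. The expected number of
peaks of height $j$ in an excursion is $\mathbb{P}\{W+B=j\}/\pi_0$, and
\[
\mathbb{P}\{W+B=j\}\sim A_\ell\,\rho^j\,\mathbb{E}(\rho^{-B})
=A_\ell\,\rho^j\,(q/p)^\ell .
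\]
Decomposing at the last peak of height at least $j$ gives, for $j>\ell$,
\[
\pi_0\,\mathbb{P}\{Y\geq j\}=\sum_{i=0}^{\ell-1}\mathbb{P}\{W+B=j+i\}\,e_j(i).
\]
Here $e_j(i)$ is the probability that a peak of height $j+i$ is followed by no peak
of height at least $j$ in the same excursion; it vanishes for $i\geq\ell$.

Until the excursion ends, the peaks follow a free random walk with step $\Delta$.
The supremum of that walk, started at $0$, has law $\pi$ (Lindley's identity).
Conditioning on the first step, we find that
\[
\lim_{j\to\infty}e_j(i)=\mathbb{P}\{\Delta+W<-i\}=\mathbb{P}\{I>i\}.
\]
Let $z\to1/\rho$ in (\ref{kernel}), which is an identity of rational functions. Since
$\psi'(1/\rho)/\rho=\ell\delta$ and $1-\rho=\delta/q^2$, we
get\footnote{This is the factor $\ell q^2A(p)$ conjectured at the end of \cite{FL2}.}
\[
\sum_{i\geq0}\rho^i\,\mathbb{P}\{I>i\}=\frac{1-\mathbb{E}(\rho^I)}{1-\rho}=\ell q^2A_\ell .
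\]
Therefore $\pi_0\,\mathbb{P}\{Y>j\}\sim\chi_\ell\,\rho^j$, where
\begin{equation}\label{chi}
\chi_\ell=\ell p^2\left(\frac qp\right)^\ell A_\ell^2
=\frac{\ell\delta^2}{q^2}\left(\frac pq\right)^\ell R^2 .
\end{equation}
By the law of large numbers, for each $\epsilon>0$, with probability tending to $1$,
$M_n$ lies between the maxima of the first $\lfloor(1\pm\epsilon)n\pi_0/(2\ell)\rfloor$
excursions. Excursions are independent, and (\ref{gumbel}) follows.

\subsection{Conjugates}

From now on $p$ is rational. Let $L$ be the field generated by all the $s_\omega$.
It is the splitting field of $(1-x^2)^\ell-t^\ell$ and contains every $\omega$. Put
\[
G=\Gal(L/\Q),\qquad G_0=\Gal\bigl(L/\Q(e^{2\pi i/\ell})\bigr).
\]
Then $G_0$ is a normal $2$-subgroup, and $G/G_0$ is abelian of order $\varphi(\ell)$.

Each $g\in G$ satisfies $g(s_\omega)=\pm s_{g(\omega)}$. Let $N(g)$ be the set of
those $g(\omega)$ for which the sign is negative. It does not contain $1$, because
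$s_1$ is rational. By (\ref{mu}) and (\ref{A}),
\[
g(\mu_\ell)=\mu_\ell-\sum_{\omega\in N(g)}\frac{s_\omega}{1-\omega},\qquad
g(R)=R\prod_{\omega\in N(g)}\left(\frac{s_\omega-\delta}{s_\omega+\delta}\right)^2 .
\]
There are thus at most $2^{\ell-1}$ conjugates. By (\ref{re}),
\[
\re\frac{s_\omega}{1-\omega}
=\frac t2\re\left(\frac1{s_\omega-\delta}+\frac1{s_\omega+\delta}\right)>0,\qquad
\left|\frac{s_\omega-\delta}{s_\omega+\delta}\right|<1 .
\]
If $N(g)$ is nonempty, it follows that $\re g(\mu_\ell)<\mu_\ell$ and $|g(R)|<R$.
Hence $\mu_\ell$, $A_\ell$ and $\chi_\ell$ have the same stabilizer
\[
H=\{g\in G:\ g(s_\omega)=s_{g(\omega)}\text{ for all }\omega\},
\]
and generate the same field. It suffices to discuss $\chi_\ell$.

\subsection{Irrationality and Degree}

Write $\delta=d/h$ in lowest terms, so that
\[
t=\frac uv,\qquad u=h^2-d^2,\qquad v=h^2,\qquad \gcd(u,v)=1 .
\]
We need three known results. Euler showed that $1+x^3$ is a rational square only
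for rational $x=-1,0,2$. Fermat showed that $1-x^4$ is a rational square only for
rational $x=0,\pm1$ (see \cite{Di} for both). Darmon and Merel \cite{DM}, with small
exponents due to Poonen \cite{Po}, showed that $x^n+y^n=z^2$ has no solution in
nonzero coprime integers if $n\geq4$. Consequently
\begin{equation}\label{DM}
1-t^n\text{ is not a rational square for any }n\geq3 .
\end{equation}
Indeed, $n$ is divisible by $3$, by $4$ or by a prime $r\geq5$. In the last case,
since $v$ is a square, we would have $(v^{n/r})^r+(-u^{n/r})^r=z^2$.

The product $\prod_\omega s_\omega$ is a square root of $1-t^\ell$ and is fixed by
$H$. It therefore lies in $\Q(\chi_\ell)$, and $\chi_\ell$ is irrational for
$\ell\geq3$.

Suppose next that $\zeta\neq\zeta'$ are roots of unity whose orders are powers of an
odd prime $r$. A prime ideal dividing both $v-u\zeta$ and $v-u\zeta'$ cannot divide
$u$, so it divides $\zeta-\zeta'$. Thus
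\begin{equation}\label{coprime}
v-u\zeta\text{ and }v-u\zeta'\text{ share no prime factor except above }r .
\end{equation}
Let $\ell$ be an odd prime not dividing $d$. For $\omega\neq1$, the norm of
$v-u\omega$ is $(v^\ell-u^\ell)/d^2$. This is prime to $\ell$, and is not a square by
(\ref{DM}). Hence some prime ideal not above $\ell$ divides $v-u\omega$ to an odd
power. By (\ref{coprime}), the $\ell-1$ numbers $v-u\omega$ are independent modulo
squares in $\Q(e^{2\pi i/\ell})$, so $|G_0|=2^{\ell-1}$. Because $G_0\cap H$ is
trivial, $\chi_\ell$ has degree exactly $2^{\ell-1}$.

\section{Traffic Light: $\ell=4,5,6,8,10,\ldots$}

Put $c_j=\cos(2\pi j/\ell)$ and $\theta_j=\sqrt{1-2tc_j+t^2}$. For
$\omega=e^{2\pi ij/\ell}$ we have
\[
|s_\omega|^2=\theta_j,\qquad 2\re s_\omega=\sqrt{2(1-tc_j+\theta_j)}.
\]
Also $\prod_{\omega\neq1}(s_\omega^2-\delta^2)=\ell t^{\ell-1}$, hence
$R=\ell^{-1}t^{1-\ell}\prod_{\omega\neq1}|s_\omega+\delta|^2$, hence
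\begin{equation}\label{real}
\chi_\ell(p)=\frac{\delta^2p^\ell}{\ell\,q^{\ell+2}\,t^{2\ell-2}}
\prod_{j=1}^{\ell-1}\left[\delta^2+\theta_j+\delta\sqrt{2(1-tc_j+\theta_j)}\right]^2
\end{equation}
for every $\ell$.\footnote{For $\ell=3$, both $\theta_j$ equal the radical
$\sqrt{1+4pq+16p^2q^2}$ of \cite{FL2}. At $p=1/3$, formula (\ref{real}) gives about
$0.7340$, in agreement with the value
$\bigl(1393+61\sqrt{217}+\sqrt{2416130+169946\sqrt{217}}\,\bigr)/6144$ in \cite{FL1}.}
If the regular $\ell$-gon is constructible, each $c_j$ is expressible by square
roots. Therefore (iii) implies (i), which plainly implies (ii).

\section{Traffic Light: $\ell=7,9,11,13,14,\ldots$}

We assume for the rest of the proof that (ii) holds and (iii) fails, and seek a
contradiction. Then $\ell$ has a divisor $m$ of one of two kinds:
\[
m=r,\ \text{an odd prime that is not a Fermat prime};\qquad
m=r^2,\ \text{$r$ a Fermat prime}.
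\]
Let $K=\Q(e^{2\pi i/m})$ and let $K_2$ be its largest subfield of $2$-power degree.
The group $\Gal(K/K_2)$ is cyclic of odd order greater than $1$. Fix a generator
$\sigma$.

\subsection{Real Radicals}

The first step is a form of the classical \emph{casus irreducibilis}. By (ii),
$\chi_\ell$ lies at the top of a tower of real fields $\Q=k_0\subset k_1\subset\cdots$,
in which each step adjoins a real $n$th root and has prime degree $n$. Put
$L_i=L\cap k_i$. The group $\Gal(Lk_i/k_i)$ is identified with the subgroup
$\Gal(L/L_i)$ of $G$.

Suppose that $L_{i+1}\neq L_i$. Since $n$ is prime,
$k_{i+1}=k_iL_{i+1}\subset Lk_i$, hence $[L_{i+1}:L_i]=n$. If $n$ were odd, then
$\Gal(L/L_{i+1})$ would contain the normal $2$-subgroup $G_0\cap\Gal(L/L_i)$ of
$\Gal(L/L_i)$. The quotient by that subgroup is abelian, so $k_{i+1}/k_i$ would be
normal. It would then contain nonreal $n$th roots, which is impossible.

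Thus $\chi_\ell$ lies in a tower of quadratic extensions of $\Q$. Its normal closure
has $2$-power degree, and therefore
\begin{equation}\label{odd}
\text{every element of odd order in $G$ belongs to }H .
\end{equation}

\subsection{Two Classical Facts}

The first fact is global:
\begin{equation}\label{tower}
\parbox{0.8\textwidth}{a tower of quadratic extensions of $\Q$, in which no prime
number other than $r$ ramifies, is contained in $\Q(e^{2\pi i/r})$.}
\end{equation}
Indeed, the Galois group of its normal closure is a $2$-group. That group has at
most one maximal subgroup, since only one quadratic field is unramified outside $r$.
It is therefore cyclic, and the Kronecker--Weber theorem gives (\ref{tower}).

The second fact is local. In a finite unramified extension of $\Q_2$, let $c$ be an
integer and let $\Tr c\in\mathbb{F}_2$ be the trace of its residue, so that
$\Tr(c^2)=\Tr c$. From $(1+2x)^2=1+4(x^2+x)$ and Hensel's lemma:
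\begin{equation}\label{local}
\parbox{0.8\textwidth}{$1+2c$ is not a square if $c$ is a unit; the extension
generated by $\sqrt{1+4c}$ is unramified, and is trivial exactly when $\Tr c=0$.}
\end{equation}

\subsection{Vanishing Radicals}

Let $\zeta$ be any primitive $m$th root of unity. Lift $\sigma$ to $G$. Raising the
lift to a suitable power of $2$, we obtain a lift $g$ of odd order. Any
$g_0\in\Gal(L/K)$ multiplies $s_\zeta$ by a sign $\epsilon_\zeta$. Since $g\in H$,
\[
g_0gg_0^{-1}(s_\zeta)=\epsilon_\zeta\epsilon_{\sigma\zeta}\,s_{\sigma\zeta}.
\]
By (\ref{odd}), $g_0gg_0^{-1}$ also lies in $H$, hence
$\epsilon_\zeta\epsilon_{\sigma\zeta}=1$, hence $s_\zeta s_{\sigma\zeta}\in K$.
Writing
\[
\alpha=v-u\zeta=(hs_\zeta)^2,
\]
we have shown that $\alpha\,\sigma(\alpha)$ is a square in $K$. By (\ref{coprime}),
$\alpha$ has even valuation at every prime not above $r$.

Suppose that $d$ is even. Then $u\equiv v\equiv1\bmod4$. Let $\nu$ be the $m$th root
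of unity with $\nu^2=\zeta$, and let $\nu'=\sigma\nu$. At a prime above $2$,
\[
\alpha\equiv1-\nu^2=(1-\nu)^2\left(1+\frac{2\nu}{1-\nu}\right)\bmod4,
\]
hence
\[
\frac{\alpha\,\sigma(\alpha)}{(1-\nu)^2(1-\nu')^2}
\equiv1+2\,\frac{\nu-\nu'}{(1-\nu)(1-\nu')}\bmod4 .
\]
The last fraction is a unit there, contradicting (\ref{local}).

So $d$ is odd. Then $\alpha\equiv1\bmod4$ if $h$ is odd, and $\alpha\equiv\zeta\bmod4$
if $h$ is even. Let $\alpha_2$ be the norm of $\alpha$ from $K$ to $K_2$. It has even
valuation away from $r$. Modulo $4$, it is a root of unity of odd order, hence the
square of a unit. Therefore only $r$ ramifies in $K_2(\sqrt{\alpha_2})$. By
(\ref{tower}) and the maximality of $K_2$, the number $\alpha_2$ is a square in $K_2$.

Now $\alpha_2$ is a product of an odd number of conjugates of $\alpha$, all equal
modulo squares in $K$. Thus $\alpha$ is itself a square in $K$. Recalling that
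$g\in H$, we conclude that
\begin{equation}\label{vanish}
s_\zeta\in K\quad\text{and}\quad\sigma(s_\zeta)=s_{\sigma\zeta}
\qquad\text{for every primitive $m$th root of unity }\zeta .
\end{equation}

If $m=r$, taking the norm of $s_\zeta^2$ to $\Q$ shows that $(1-t^r)/(1-t)$ is a
rational square. Because $1-t=\delta^2$, this contradicts (\ref{DM}). Only the cases
$m=r^2$ remain.

\section{Traffic Light: $\ell$ Divisible by $9$}

Let $m=9$ and $x=t^3$. Taking norms in (\ref{vanish}) gives a rational $y$ with
\[
y^2=x^2+x+1 .
\]
Since $(2x+1+2y)(2x+1-2y)=-3$, we may choose the sign of $y$ so that $3$ does not
divide the numerator of $2x+1+2y$. Write $x+y=a/b$ in lowest terms. Then
$3\nmid2a+b$, and $(x+y)^2-1=x(2x+2y+1)$ becomes
\[
t^3=\frac{(a-b)(a+b)}{b(2a+b)} .
\]
No odd prime divides two of these four nonzero factors. Each is therefore a power of
$2$ times an odd cube. In the identity
\[
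(a+b)+(b-a)+(-2b)=0,
\]
two of the three terms contain the same power of $2$. Dividing by it gives
\[
X^3+Y^3=cZ^3,\qquad c\in\{1,2,4\},\qquad XYZ\neq0
\]
in integers. By theorems of Euler and Legendre \cite[Chapter XXI]{Di}, this forces
$c=2$ and $X=Y$. The two terms are thus equal, hence $a/b\in\{0,-3,3\}$, hence
$t^3\in\{-1,-8/5,8/7\}$. This contradicts $0<t<1$.

\section{Traffic Light: $\ell$ Divisible by $25,289,66049,\ldots$}

Let $m=r^2$, where $r\geq5$ is a Fermat prime. In this section we fix
\[
\kappa=2\pi/r<\pi/2,\qquad \omega=e^{i\kappa},\qquad K_+=\Q(\omega+\bar\omega),
\]
so that $K_2=\Q(\omega)$. Consider the elliptic curve
\[
E:\quad y^2=(1-x)(1-\omega x)(1-\bar\omega x)
\]
over $K_+$, with origin $O$ at infinity. By (\ref{vanish}), the $r$ points
\[
P_\zeta=\left(t\zeta,\ s_\zeta\,s_{\zeta\omega}\,s_{\zeta\bar\omega}\right),
\qquad \zeta^r=\omega,
\]
lie in $E(K)$ and are permuted by $\Gal(K/K_2)$. Their sum $D$ lies in $E(K_2)$.
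Hence
\[
Q=D-\overline D\quad\text{satisfies}\quad Q\in E(K_2),\quad\overline Q=-Q .
\]
We show first that $Q$ is neither $O$ nor $(1,0)$, and then that no other point has
these two properties.\footnote{Summing conjugate points into a finite Mordell--Weil
group is a device from the study of modular curves; see Kamienny \cite{Ka}, building
on work of Mazur. There the sum is controlled by reduction modulo a prime. Here it
is controlled by a real integral.}

\subsection{Locating the Point}

Let $y(z)=\sqrt{1-z}\,\sqrt{1-\omega z}\,\sqrt{1-\bar\omega z}$, with principal square
roots, so that $P_\zeta=(t\zeta,y(t\zeta))$. Integration of $dx/y$ identifies
$E(\mathbb{C})$ with $\mathbb{C}$ modulo periods. Under this identification $Q$
corresponds to $iJ$, where
\[
J=2\im\sum_{\zeta^r=\omega}\int_0^{t\zeta}\frac{dz}{y(z)} .
\]

The function $1/y(z)$ is analytic off the rays $\xi\cdot[1,\infty)$,
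$\xi\in\{1,\omega,\bar\omega\}$, and is $O(|z|^{-3/2})$ at infinity. Cauchy's formula,
with the contour wrapped around these rays, gives
\begin{equation}\label{cauchy}
\frac1{y(z)}=\sum_\xi\int_1^\infty\frac{w_\xi(x)}{\xi x-z}\,dx,
\end{equation}
where $w_{\bar\omega}=\overline{w_\omega}$ and
\[
w_1(x)=\frac1{\pi\sqrt{x-1}\,|1-\omega x|},\qquad
w_\omega(x)=\frac{\omega}{\pi\sqrt{x-1}\,\sqrt{1-\omega x}\,\sqrt{1-\omega^2x}} .
\]
Put $w=w_1+2\re w_\omega$. Multiplying (\ref{cauchy}) by $z$ and letting
$z\to-\infty$ yields, by dominated convergence,
\[
\int_1^\infty w(x)\,dx=0 .
\]
Next integrate (\ref{cauchy}) from $0$ to $t\zeta$ and sum over $\zeta$. For each $\xi$,
\[
\sum_{\zeta^r=\omega}\log\left(1-\frac{t\zeta}{\xi x}\right)
=\log\left(1-\frac{t^r\omega}{x^r}\right),
\]
hence
\[
J=2\int_1^\infty w(x)\vartheta(x)\,dx,\qquad
\vartheta(x)=-\arg\left(1-\frac{t^r\omega}{x^r}\right).
\]
The function $\vartheta$ is strictly decreasing, with values in $(0,\pi/2)$.

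As $x$ goes from $1$ to $\infty$, the angle $-\arg(1-\omega^jx)$ increases from
$(\pi-j\kappa)/2$ to $\pi-j\kappa$, for $j=1,2$. Thus $\arg w_\omega$ increases from
$\pi/2+\kappa/4$ to $\pi-\kappa/2$, and its cosine is negative and decreasing. In
\[
\frac{w}{|w_\omega|}
=\left(\frac{x+1/x-2\cos2\kappa}{x+1/x-2\cos\kappa}\right)^{1/4}+2\cos(\arg w_\omega),
\]
the first term is also decreasing. Since $w$ has integral $0$, it changes sign exactly
once, from positive to negative, say at $x_1$. Therefore
\[
J=2\int_1^\infty w(x)\left[\vartheta(x)-\vartheta(x_1)\right]dx>0 .
\]
On the other hand $w<w_1$, so $J<\pi\int_1^\infty w_1(x)\,dx$. It follows that
\[
J=\int_{x_0}^\infty\frac{dx}{\sqrt{x-1}\,|1-\omega x|}
\]
for some $1<x_0<\infty$. On $E$ we have $y=\pm i\sqrt{x-1}\,|1-\omega x|$ for $x>1$.
Hence $Q$ is one of the two points with abscissa $x_0$. In particular,
\begin{equation}\label{Q}
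Q\neq O,\qquad Q\neq(1,0).
\end{equation}

\subsection{Rank}

Let $\varpi=2-\omega-\bar\omega$. This is a totally positive generator of the prime of
$K_+$ above $r$. Choose the $r$th root of unity $\nu$ with $\nu^4=\omega$. The numbers
$\eta=\nu^2+\nu^{-2}$ and $\eta_1=\nu+\nu^{-1}$ are units of $K_+$, and
\[
\eta=\eta_1^2-2,\qquad -\varpi=\eta^2-4=(\nu^2-\nu^{-2})^2,\qquad
K_2=K_+(\sqrt{-\varpi}).
\]
Put $b=1/\varpi$. The substitution $x=1+\varpi X$, $y=\varpi\sqrt{-\varpi}\,Y$
identifies the points of $E(K_2)$ that are negated by conjugation with the
$K_+$-points of
\[
E_1:\quad Y^2=X(X^2+X+b).
\]
This curve is $2$-isogenous to
\[
E_2:\quad Y^2=X\left[(X-1)^2-4b\right],\qquad\text{where }1-4b=-\eta^2/\varpi .
\]
We use descent by $2$-isogeny \cite[Section X.4]{Si}. Map $E_1(K_+)$ and $E_2(K_+)$ to
$K_+^\times$ modulo squares by sending $(X,Y)$ to $X$, sending $O$ to $1$, and sending
$(0,0)$ to $b$ and $1-4b$ respectively. If $\Gamma_1$ and $\Gamma_2$ are the images,
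then
\begin{equation}\label{rank}
2^{\operatorname{rank}E_1(K_+)}=\frac{|\Gamma_1|\,|\Gamma_2|}4 .
\end{equation}
On either curve, a nonzero $X$ has even valuation at every prime except possibly
$\varpi$, because $b$ and $1-4b$ are units at such primes.

Consider $\Gamma_1$. A quadratic extension of $K_+$ unramified at all finite primes
would equal $K_2$ by (\ref{tower}), but $K_2/K_+$ is ramified at $\varpi$. So $K_+$
has odd narrow class number. A totally positive element with all valuations even is
therefore a square. On $E_1$, a nonzero $X$ is totally positive, since the
discriminant $1-4b$ is totally negative. Hence $X$ or $X/\varpi$ is a square, and
\[
\Gamma_1=\{1,\varpi\}.
\]

Consider $\Gamma_2$, and take a point of $E_2(K_+)$ with $X\neq0$. Then $Y\neq0$, as
$b$ is not a square. We show that $K_+(\sqrt X)$ is unramified above $2$, working in
the completion of $K_+$ at any such prime. If $X-1$ is not divisible by $2$, then $X$
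is a square times $1-4b/(X-1)^2$, and (\ref{local}) applies. It also applies if
$X\equiv1\bmod4$. We are left with
\[
X=1+2a,\qquad a\text{ a unit},\qquad (Y/2)^2=(1+2a)(a^2-b),
\]
and we shall prove this impossible.

Since $r$ is a Fermat prime, $-1$ is a power of $2$ modulo $r$. Every prime of $K_+$
above $2$ is therefore inert in $K_2$. With $\beta=1/\eta$, this says that
$-\varpi=\eta^2(1-4\beta^2)$ is not a square in the completion. By (\ref{local}),
\[
\Tr\beta=1 .
\]
Put $c=a+\beta$. From $-b=\beta^2/(1-4\beta^2)$ we get
\[
a^2-b\equiv c^2-2a\beta+4\beta^4\bmod8 .
\]
If $c$ were not a unit, this would have valuation $1$. So $c$ is a unit. With
$\gamma=\beta/c^2$,
\[
\left(\frac Y{2c}\right)^2\equiv(1+2a)(1-2a\gamma+4\beta^3\gamma)\bmod8 .
\]
Modulo $4$ the right side is $1+2a(1-\gamma)$, hence $\gamma\equiv1\bmod2$ by
(\ref{local}), hence
\[
c^2\equiv\beta,\qquad a^2\equiv\beta+\beta^2\bmod2 .
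\]
Now $1/\gamma=(c\eta_1)^2-2c^2$. The square $(c\eta_1)^2$ is $1$ modulo $2$, and so is
$1$ modulo $4$. Thus $\gamma\equiv1+2\beta\bmod4$, and
\[
\left(\frac Y{2c}\right)^2\equiv1+4(a^2+a\beta+\beta^3)\bmod8 .
\]
Using $\Tr(a\beta)=\Tr(a^2\beta^2)$, we find
\[
\Tr(a^2+a\beta+\beta^3)=\Tr(\beta+\beta^2)+\Tr(\beta^3+\beta^4)+\Tr(\beta^3)
=\Tr\beta=1,
\]
contradicting (\ref{local}).

Therefore only $r$ ramifies in $K_+(\sqrt X)$. By (\ref{tower}), this field lies in
$K_2$, hence
\[
\Gamma_2=\{1,-\varpi\}.
\]
By (\ref{rank}), the group $E_1(K_+)$ is finite.

\subsection{Torsion}

Rescale $E_1$ to
\[
Y^2=X(X^2+\varpi^2X+\varpi^3),
\]
which has discriminant $-16\eta^2\varpi^9$. This equation is minimal, with additive
reduction, at $\varpi$ and at the primes above $2$. At a prime of additive reduction,
the points with nonsingular reduction form a subgroup of index at most $4$, and this
subgroup has no nontrivial torsion of order prime to the residue characteristic
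\cite[Chapter VII]{Si}. Since $r\geq5$, a prime above $2$ shows that there is no point
of order $r$.

At $\varpi$, the valuation of $X$ cannot be $1$ or $2$, for $Y^2$ would then have
valuation $3$ or $5$. If the valuation is at most $0$, the reduction is nonsingular.
If it is at least $3$, adding $(0,0)$ replaces $X$ by $\varpi^3/X$ and makes the
reduction nonsingular. The index at $\varpi$ is therefore $2$, and the torsion prime
to $r$ has order at most $2$. Consequently
\[
E_1(K_+)=\{O,(0,0)\}.
\]
On $E$, this says that $Q=O$ or $Q=(1,0)$, contradicting (\ref{Q}). Thus (ii) implies
(iii), and the theorem is proved.

\medskip
The exact degree is still unknown in general. When $\ell$ is even and $p=2/5$, the
radical $s_{-1}=7/5$ is rational, so the degree is at most $2^{\ell-2}$. Is it
$2^{\ell-1}$ for every odd $\ell$ and every rational $0<p<1/2$?

\begingroup\renewcommand{\enotesize}{\normalsize}
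\setlength{\parskip}{2ex}
\theendnotes\endgroup

\end{document}
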